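# Privacy Amplification by Sampling from Accurate Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Publishing samples from a privately learned distribution, while hiding its parameter, ought to improve privacy. For product Bernoulli distributions in high dimension, Imola and Chaudhuri showed that there is almost no improvement if the private algorithm is arbitrary. We show that accuracy alone restores it. If a black-box algorithm outputs a $d$-dimensional parameter with $\sigma$-sub-Gaussian error, then releasing $k$ Bernoulli samples multiplies its concentrated privacy loss by $O(k\sigma^2+k^2\sigma^4d)$. We prove a matching lower bound for every unbiased sampler with comparable mean squared error. Thus amplification lasts for about $1/(\sigma^2\sqrt d)$ samples, and Bernoulli sampling is an optimal amplifier up to constants. At moderate Rényi orders, the upper bound extends to arbitrary generative models on finite domains.

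## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what the output of a randomized algorithm reveals about any one record. The noise it requires costs accuracy, so it is valuable to take credit for randomness that a system already contains. Theorems that do this are known as privacy amplification. They are available for subsampling (Balle et al., 2018), iteration (Feldman et al., 2018) and shuffling (Erlingsson et al., 2019).

Another source of randomness is sampling from a learned model, as in synthetic data generation or the stochastic rounding of weights. Imola and Chaudhuri (2021) studied the basic case. A black-box private algorithm outputs $\theta\in[c,1-c]^d$, and only $k$ draws from the product Bernoulli distribution with mean $\theta$ are published. Their conclusion in high dimension is negative. The algorithm can write a private bit into all $d$ coordinates, and a majority vote recovers it from one sample. They left open whether a stronger assumption on the algorithm, or a different sampler, gives more.

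In this work we keep the algorithm a black box and assume only that it is accurate: its error is $\sigma$-sub-Gaussian in each direction. Such an error can have length $\sigma\sqrt d$. Existing black-box bounds depend on the diameter of the range, so they give nothing beyond $k\approx1/(\sigma^2d)$. We ask how much amplification accuracy guarantees, and whether another sampler could guarantee more.

We give three results. First, in Section 3, we show that the privacy loss of every accurate algorithm is multiplied by $O(k\sigma^2+k^2\sigma^4d)$. This follows from a comparison with a pair of correlated Gaussians, which covers Rényi, concentrated and Gaussian privacy at once. Second, in Section 4, we show that this factor is tight and that no equally accurate sampler improves it. Together these answer both questions above, up to constants, for sub-Gaussian algorithms. Third, in Section 5, we extend the upper bound beyond the Bernoulli family.

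## 2 Preliminaries

We introduce the sampling process and the privacy definitions, and then state the problem. Throughout, $0<c<1/2$ and $\Theta=[c,1-c]^d$. We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $z=\Phi^{-1}$. Constants denoted by $C$ or hidden in $\lesssim$ depend only on $c$.

**Bernoulli Sampling Process.** For $\theta\in\Theta$, the process $B_k(\theta)$ returns $k$ independent vectors in $\{0,1\}^d$. Each has independent coordinates with means $\theta_1,\dots,\theta_d$. More generally, a *sampler* is a Markov kernel $K$ on $\Theta$, and $QK$ is the law of its output when $\theta\sim Q$.

**Rényi Divergence and Rényi DP.** For $\alpha>1$, let $R_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$, which is infinite unless $P\ll Q$. Let $r_\alpha(p)$ be its value for two coins with biases $p$ and $1-p$. The Rényi privacy loss of an algorithm $A$ (Mironov, 2017) is
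$$\varepsilon_A(\alpha)=\sup_{D\sim D'}R_\alpha(A(D),A(D')),$$
where $D,D'$ are neighboring datasets. The algorithm is $\xi$-zCDP if $\varepsilon_A(\alpha)\le\xi\alpha$ for all $\alpha>1$ (Bun and Steinke, 2016). We also use approximate Gaussian privacy, $(\mu,\delta)$-GDP, which covers $(\varepsilon,\delta)$-DP algorithms. Its definition is in Appendix A.

**Problem Setup.** Our only assumption on the algorithm is the following.

**Definition 1** ($\mathcal A_\sigma$). A distribution $Q$ on $\Theta$ is $\sigma$-sub-Gaussian if
$$\mathbb E_Q\,e^{\langle\lambda,\theta-\mathbb E_Q\theta\rangle}\le e^{\sigma^2|\lambda|^2/2}\qquad\text{for all }\lambda\in\mathbb R^d.$$
The family $\mathcal A_\sigma$ consists of all algorithms with range in $\Theta$ whose output is $\sigma$-sub-Gaussian on every dataset.

Up to a constant factor in $\sigma$, this says that the error about some target $f(D)$ has Gaussian tails in each fixed direction. The Gaussian mechanism with noise level $\sigma$, clipped to $\Theta$, belongs to $\mathcal A_\sigma$. So does any algorithm whose error is at most $\sigma$ in each coordinate and has a law invariant under sign changes of coordinates. Mixtures with a common mean preserve the condition, so an algorithm may choose its noise distribution from the data.

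We measure amplification with the function introduced by Imola and Chaudhuri.

**Definition 2** ($\mathrm{Post}$). For a family $\mathcal A$ of algorithms,
$$\mathrm{Post}_{\mathcal A,\alpha,k}(\varepsilon)=\sup\{\varepsilon_{B_k(A)}(\alpha):A\in\mathcal A,\ \varepsilon_A(\alpha)\le\varepsilon\}.$$

Post-processing gives $\mathrm{Post}_{\mathcal A,\alpha,k}(\varepsilon)\le\varepsilon$. We will see that the improvement for $\mathcal A_\sigma$ is governed by
$$s=k\sigma^2,\qquad \eta=s+s^2d=k\sigma^2+k^2\sigma^4d.$$

## 3 Amplification for Accurate Algorithms

In this section we state the upper bound. Its two terms correspond to two ways of passing a private bit through the sampler. An accurate algorithm can shift the mean of its output by about $\sigma$, which has signal-to-noise ratio $k\sigma^2$. It can also change the variance of its output by about $\sigma^2$ in $d$ directions, which has signal-to-noise ratio $k^2\sigma^4d$. The theorem shows that no other strategy does better, including strategies that use rare events.

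**Theorem 1.** *There is a constant $C=C(c)$ such that the following hold for all $d,k\ge1$, $\sigma>0$ and $A\in\mathcal A_\sigma$, with $\rho=\min\{1,C\sqrt\eta\}$.*

*(i) For every $\alpha>1$ and $\beta=1+\rho^2(\alpha-1)$,*
$$\frac{\varepsilon_{B_k(A)}(\alpha)}{\alpha}\le\rho^2\,\frac{\varepsilon_A(\beta)}{\beta}.$$
*In particular, $\mathrm{Post}_{\mathcal A_\sigma,\alpha,k}(\varepsilon)\le\alpha\rho^2\varepsilon$, and if $A$ is $\xi$-zCDP then $B_k(A)$ is $\rho^2\xi$-zCDP.*

*(ii) If $A$ is $(\mu,\delta)$-GDP, then $B_k(A)$ is $(\rho\mu,\delta)$-GDP.*

**Comparison with a Gaussian Pair.** Theorem 1 follows from a statement about a single distribution. Let $G,G'$ be standard normal variables with correlation $\rho$, and put $\Gamma_\rho(a,b)=\Pr[G\le z(a),\,G'\le z(b)]$.

**Definition 3** ($\rho$-dominated). A pair of random variables $(\theta,Y)$ is $\rho$-dominated if, for all measurable sets $S,E$,
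$$\Pr[\theta\in S,\ Y\in E]\le\Gamma_\rho(\Pr[\theta\in S],\Pr[Y\in E]).$$

Every pair is $1$-dominated, and $0$-domination is independence. Borell (1985) proved that $\rho$-correlated Gaussian vectors are $\rho$-dominated. We prove such an inequality using only the tails of linear functions of $\theta$.

**Theorem 2.** *If $\theta$ is $\sigma$-sub-Gaussian on $\Theta$, then $(\theta,B_k(\theta))$ is $\min\{1,C\sqrt\eta\}$-dominated.*

The idea is to condition on an arbitrary event $\theta\in S$ and compare the samples with samples drawn from the conditional mean of $\theta$. Moments of the likelihood ratio depend on inner products between independent errors. These have size $\sigma^2\sqrt d$, although the squared length of one error can be $\sigma^2d$. This shows that no set of outputs gains much probability. A coupling argument then shows that none loses much. The proofs appear in Appendix C.

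## 4 Amplification Lower Bounds

The term $k^2\sigma^4d$ arises because an observer who knows the variance of the sampler can detect excess variance. One might hope to remove it by correlating the coordinates or randomizing the noise level. We show that this is impossible, and then describe when amplification disappears altogether.

### 4.1 A Lower Bound for Every Sampler

The average of the $k$ vectors in $B_k(\theta)$ is unbiased and has mean squared error at most $d/k$. We allow any sampler with this accuracy.

**Theorem 3.** *Let $k\ge1$, and let $K$ be a sampler whose output $Y\in\mathbb R^d$ satisfies $\mathbb E|Y-\theta|^2\le d/k$ for all $\theta\in\Theta$. Suppose either that $\mathbb EY=\theta$ for all $\theta$, or that $k\ge1024/(1/2-c)^2$. Then for every $\sigma>0$ and $0<\xi\le1$ there is a $\xi$-zCDP algorithm $A\in\mathcal A_\sigma$ with neighbors $D\sim D'$ such that*
$$\mathrm{TV}(A(D)K,\,A(D')K)^2\gtrsim\xi\min\{1,\eta\}.$$
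*Consequently $\varepsilon_{K(A)}(\alpha)\gtrsim\xi\min\{1,\eta\}$ for every $\alpha>1$.*

For $k=1$, this includes every unbiased rounding to $\{0,1\}^d$, however its coordinates are correlated. Letting $\alpha\downarrow1$ shows that the zCDP factor in Theorem 1 is the best possible among all these samplers, up to a constant depending on $c$. Taking $\xi=\varepsilon/\alpha$ gives, for $\varepsilon\le1$,
$$\alpha^{-1}\varepsilon\min\{1,\eta\}\ \lesssim\ \mathrm{Post}_{\mathcal A_\sigma,\alpha,k}(\varepsilon)\ \lesssim\ \alpha\,\varepsilon\min\{1,\eta\}.$$
At each fixed order, this determines the amplification function up to constants, uniformly in $d$, $k$ and $\sigma$.

### 4.2 Cases Where Amplification Disappears

Beyond the threshold, Bernoulli sampling does not even save a constant factor.

**Theorem 4.** *Let $d\ge2$, $\sigma\le1/2-c$ and $\kappa=12/(sd)+3/(s^2d)$. If $p>0$ and $p+\kappa\le1/2$, then*
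$$\mathrm{Post}_{\mathcal A_\sigma,\alpha,k}(r_\alpha(p))\ge r_\alpha(p+\kappa).$$
*In particular, $\mathrm{Post}_{\mathcal A_\sigma,\alpha,k}(\varepsilon)\to\varepsilon$ as $k\sigma^2\sqrt d\to\infty$.*

The worst-case factor therefore has three regimes. The last column shows what a diameter bound gives for a range of diameter $\sigma\sqrt d$ (see Appendix B).

| Number of samples | Worst-case factor | Diameter bound |
|---|---|---|
| $k\le1/(\sigma^2d)$ | of order $k\sigma^2$ | $O(k\sigma^2d)$ |
| $1/(\sigma^2d)\ll k\ll1/(\sigma^2\sqrt d)$ | of order $k^2\sigma^4d$ | no amplification |
| $k\gg1/(\sigma^2\sqrt d)$ | $1-o(1)$ | no amplification |

The quadratic growth in $k$ has an unexpected consequence. Suppose we rerun a $\xi$-zCDP algorithm $A\in\mathcal A_\sigma$ on the same data before each sample. By Theorem 1 and composition, the $k$ samples are $Ck(\sigma^2+\sigma^4d)\xi$-zCDP. For $\sigma^2=1/d$ and $\sqrt d\ll k\ll d$, this is $o(\xi)$. By Theorem 4, drawing all $k$ samples from one run can cost $(1-o(1))\xi$. Running a private algorithm $k$ times can thus be far more private than running it once.

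## 5 Amplification for Other Distribution Families

We now drop both the Bernoulli form and the lower bound $c$. A *model* is a tuple $\theta=(\theta_1,\dots,\theta_n)$ of distributions on fixed finite sets. One sample from it is an independent draw from each $\theta_i$. The case $n=1$ is an arbitrary generative model on a finite domain.

For a random model, let $m_i=\mathbb E\theta_i$. Its relative error is the vector $u=(\theta_i/m_i-1)_{i\le n}$ in $\mathcal H=\bigoplus_iL^2(m_i)$. For $\phi\in\mathcal H$, the inner product
$$\langle\phi,u\rangle=\sum_i(\mathbb E_{\theta_i}\phi_i-\mathbb E_{m_i}\phi_i)$$
is the fluctuation in the model's answer to the statistical query $\phi$. A positive semidefinite operator $\Sigma$ is a *variance proxy* if $\mathbb Ee^{\langle\phi,u\rangle}\le e^{\langle\phi,\Sigma\phi\rangle/2}$ for all $\phi$.

**Theorem 5.** *Let $A$ be $\xi$-zCDP and let $\bar\eta>0$. Suppose that on every dataset its output model has a variance proxy with*
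$$k\|\Sigma\|_{\rm op}+k^2\|\Sigma\|_F^2\le\bar\eta.$$
*Then for $2\le\alpha\le\xi^{-1/2}$, releasing $k$ independent samples has Rényi privacy loss at most $C\bar\eta\,\alpha\xi$ at order $\alpha$. The constant is absolute.*

For a $\sigma$-sub-Gaussian Bernoulli parameter in $\Theta$ one can take $\bar\eta\lesssim\eta$, so Theorem 3 shows that both terms are needed. Some restriction on the order is also needed. Let $A$ be randomized response with pure privacy parameter $\varepsilon\le1$, and let the model reveal the response with a small probability $p$ and otherwise output a blank. For $k=1$ we can take $\bar\eta=O(p)$. Yet the loss is at least $\varepsilon/2$ at order $1+2\log(2/p)/\varepsilon$.

## 6 Conclusion

Sub-Gaussian accuracy is enough for privacy amplification by sampling. It guarantees amplification for about $1/(\sigma^2\sqrt d)$ samples, and no equally accurate sampler guarantees more. Our constants are not optimized, and numerical accounting would require better ones. It would also be interesting to find the exact amplification curve when $k\sigma^2\sqrt d$ converges to a constant.

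## Overview

Appendix A gives the remaining definitions and the standard facts we use. Appendix B discusses related work and the origins of our techniques. Appendix C contains all proofs.

## A Omitted Definitions

**Gaussian Differential Privacy.** We call $A$ $(\mu,\delta)$-GDP if, for all $D\sim D'$ and all sets $S$,
$$\Pr[A(D)\in S]\le\Phi\big(z(\Pr[A(D')\in S])+\mu\big)+\delta.$$
The case $\delta=0$ is the definition of Dong et al. (2022). An $(\varepsilon,\delta)$-DP algorithm is $(\mu,\delta)$-GDP with $\mu=2z(e^\varepsilon/(1+e^\varepsilon))$. Indeed, the concave function $\Phi(z(a)+\mu)$ passes through the three vertices of $\min\{e^\varepsilon a,\,1-e^{-\varepsilon}(1-a)\}$.

**Gaussian Facts.** Nelson's inequality (1973) states that
$$\|\mathbb E[f(G)\mid G']\|_\alpha\le\|f(G)\|_\beta\qquad\text{for }\beta=1+\rho^2(\alpha-1).$$
Plackett's identity (1954) states that $\partial_\rho\Gamma_\rho(a,b)$ is the density of $(G,G')$ at $(z(a),z(b))$. In particular, $\Gamma_\rho$ increases with $\rho$.

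We measure the rarity of an event by
$$h(p)=\sqrt{\log(e/p)}\ge1.$$
For $p\le1/2$, the usual Mills ratio bounds show that $z'(p)$ is within absolute constants of $|h'(p)|=1/(2p\,h(p))$. In this range we also have $|h'(1-p)|\le1\le2|h'(p)|$. Using symmetry and integrating, we get, for $p,p'\in(0,1)$,
$$|z(p)-z(p')|\asymp|h(p)-h(p')|+|h(1-p)-h(1-p')|,\tag{1}$$
with absolute constants. Taking $p'=1/2$ gives $h(p)\lesssim1+|z(p)|$.

Finally, for $u,v>0$ and $a,b\ge0$,
$$|u^2-v^2|\le av+b^2\quad\Longrightarrow\quad|u-v|\le a+b.\tag{2}$$
Otherwise we would have $|u^2-v^2|>(a+b)(u+v)\ge av+b|u-v|\ge av+b^2$.

## B Related Work

Earlier results can be grouped by what they assume about the private algorithm. The first group treats it as a black box. Imola and Chaudhuri (2021) bound the amplification over all algorithms with range $\Theta$. They also conjecture an exact formula for that family, which we do not address. Balle et al. (2019) assume uniform mixing of the post-processing or a coupling of its inputs. Grosse et al. (2025) use bounds on the output likelihood ratios. Ordentlich and Polyanskiy (2022) show that the worst-case contraction of relative entropy is of the order of the squared Hellinger diameter of the channel. For $B_k$ on a range of diameter $\Delta$, this is of order $\min\{1,k\Delta^2\}$, which gives the last column of our table.

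The second group uses the structure of the algorithm or its output law. Pierquin et al. (2025; 2026) analyze linear generators with Gaussian output perturbation. Min and Shen (2026) analyze noisy SGD asymptotically in fixed dimension. For Gaussian noise, Klartag and Ordentlich (2024) prove dimension-free contraction when the input satisfies a Poincaré or log-Sobolev inequality. A second moment bound is not enough (Polyanskiy and Wu, 2016). Sub-Gaussian accuracy lies between a second moment bound and a log-Sobolev inequality, and Theorem 3 shows that it cannot give a dimension-free bound.

Two other problems are nearby. Lin et al. (2021) derive privacy of generated samples from generalization, for randomly drawn training data. Raskhodnikova et al. (2021) design private samplers directly. Our guarantees hold for all neighboring datasets and amplify the privacy of a given algorithm.

Our proofs borrow several ideas. Writing moments of a mixture likelihood through independent copies is standard in minimax testing, where the same $\sqrt d$ scale appears (Ingster and Suslina, 2003; Paninski, 2008). Bounding a partition function from below by combining moments with convexity follows Talagrand (2003). The coupling in Lemma 4 is a version of Marton's (1996). The correlation argument in Theorem 3 is in the spirit of fingerprinting (Dwork et al., 2015).

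## C Proofs

### C.1 The Upper Bound

*Proof (of Theorem 1).* Take $\rho$ from Theorem 2. If $\rho=1$, the claims are post-processing, so assume $\rho<1$. Fix neighbors and write $P=A(D)$, $Q=A(D')$ and $K=B_k$. Let $\theta\sim Q$ and $Y=B_k(\theta)$. For a function $f$ on $\Theta$, let $f^*$ be a nondecreasing function such that $f^*(G)$ has the law of $f(\theta)$. By symmetry, $\Gamma_\rho(a,b)=\Pr[G>-z(a),\,G'>-z(b)]$.

(i) We may assume $R_\beta(P,Q)<\infty$. Put $f=dP/dQ$, $r=dPK/dQK$ and $F=\mathbb E[f^*(G)\mid G']$. If $QK(E)=b$, then domination gives
$$PK(E)=\int_0^\infty\Pr[f(\theta)>t,\,Y\in E]\,dt\le\mathbb E[f^*(G);\,G'>-z(b)]=\mathbb E[F;\,G'>-z(b)].$$
Take $E=\{r>t\}$ and subtract $tb$. This gives $\mathbb E(r(Y)-t)_+\le\mathbb E(F-t)_+$ for all $t>0$. Integrating against $\alpha(\alpha-1)t^{\alpha-2}\,dt$ and applying Nelson's inequality, we get
$$\|r(Y)\|_\alpha\le\|F\|_\alpha\le\|f(\theta)\|_\beta.$$
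After taking logarithms, this reads $\frac{\alpha-1}\alpha R_\alpha(PK,QK)\le\frac{\beta-1}\beta R_\beta(P,Q)$, which is the claim. The bound on $\mathrm{Post}$ follows because $1<\beta\le\alpha$ and $R_\alpha$ is nondecreasing in $\alpha$.

(ii) Fix $E$. Let $b=QK(E)$ and $g(\theta)=\Pr[Y\in E\mid\theta]$. We claim that, for all $a\in(0,1)$,
$$\mathbb E[g^*(G);\,G>-z(a)]\le\Gamma_\rho(a,b).$$
When $a$ equals $Q(g>t)$ or $Q(g\ge t)$, this is domination. Every $a$ lies between two such values for some $t$. Between them the left side is linear in $a$ and the right side is concave, so the claim holds.

The function $e^{\mu G-\mu^2/2}$ is a positive mixture of indicators of upper half-lines in $G$. Hence
$$\begin{aligned}
PK(E)=\int_0^1P(g>t)\,dt&\le\delta+\mathbb E\,g^*(G+\mu)=\delta+\mathbb E\big[g^*(G)e^{\mu G-\mu^2/2}\big]\\
&\le\delta+\mathbb E\big[e^{\mu G-\mu^2/2};\,G'>-z(b)\big]=\delta+\Phi(z(b)+\rho\mu).\qquad\square
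\end{aligned}$$

*Proof (of Theorem 2).* Every pair is $1$-dominated. By enlarging $C$, we may therefore assume that $\eta$ is below a small constant depending on $c$.

Let $Y=B_k(\theta)$. Fix sets $S,E$ with $a=\Pr[\theta\in S]>0$ and $b=\Pr[Y\in E]>0$. Put
$$L=h(a)^2,\qquad m_S=\mathbb E[\theta\mid\theta\in S].$$
Let $M_S$ be the law of $Y$ given $\theta\in S$, and let $\pi_S$ be the law of $B_k(m_S)$. We compare the four numbers
$$y_0=h(b),\qquad y_1=h(\pi_\Theta(E)),\qquad y_2=h(\pi_S(E)),\qquad y_3=h(M_S(E)).$$
Lemma 1 below, applied to $\Theta$ and to $S$, gives
$$|y_0-y_1|\lesssim\sqrt\eta+\eta y_1,\qquad|y_3-y_2|\lesssim\sqrt{\eta L}+\eta y_2.$$

To compare $y_1$ and $y_2$, note that $B_k(m)$ records the signs of a Gaussian vector with identity covariance and means $z(m_i)$, each repeated $k$ times. The function $z$ is $C$-Lipschitz on $[c,1-c]$. By Lemma 2(a), the mean vectors for $m_S$ and $m_\Theta$ are therefore at distance at most $C\sqrt{sL}$. The Neyman–Pearson lemma gives $|z(\pi_S(E))-z(\pi_\Theta(E))|\lesssim\sqrt{sL}$, unless $E$ is the whole space, in which case $y_1=y_2$. By (1), $|y_1-y_2|\lesssim\sqrt{\eta L}$.

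Since $y_1\ge1$ and $\eta$ is small, the first estimate implies $y_1\le2y_0$. Adding the three estimates gives $|y_3-y_0|\lesssim\sqrt{\eta L}+\eta y_0$. Thus
$$\left|\log\frac{\Pr[\theta\in S,\,Y\in E]}{ab}\right|=|y_3^2-y_0^2|\lesssim\sqrt\eta\,h(a)h(b)+\eta\big(h(a)^2+h(b)^2\big).$$
Lemma 5, with $\gamma=C\sqrt\eta$, completes the proof. $\square$

Lemmas 1 and 2 use the notation of the preceding proof.

**Lemma 1.** *If $\eta$ is sufficiently small in terms of $c$, then for every nonempty $E$,*
$$|h(M_S(E))-h(\pi_S(E))|\lesssim\sqrt{\eta L}+\eta\,h(\pi_S(E)).$$

*Proof.* Let $Z=dM_S/d\pi_S$ and $q_0=c^4/(36\eta)$. We first show that
$$\log\|Z\|_{L^q(\pi_S)}\lesssim q\eta L\qquad\text{for }2\le q\le q_0.\tag{3}$$
By rounding up, it suffices to treat integers $2\le q\le2q_0$. For such $q$, set $r=c^4/(18qs)\ge1$. We apply Lemma 3 to the conditional law of $\theta$, with $m=m_S$, $T=16\sigma^2(d+L)$ and
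$$(b_0,w)=\begin{cases}(0,\ 41L\sigma^2)&\text{if }41L\le r,\\(2L/r,\ r\sigma^2)&\text{otherwise.}\end{cases}$$
Its hypotheses hold by Lemma 2(b,c), since $w\le r\sigma^2$ and we may assume $s\le c^6/16$. In both cases $b_0\lesssim qsL$ and $w=\sigma^2\min\{r,41L\}$. Hence
$$\log\mathbb E_{\pi_S}Z^q\lesssim q^2sL+q^2s^2(Ld+rL)\lesssim q^2\eta L,$$
where we used $sr\le1$. This proves (3).

Write $y=h(\pi_S(E))$. Hölder's inequality gives $M_S(E)\le\|Z\|_q\,\pi_S(E)^{1-1/q}$. Choose $q$ to be the point of $[2,q_0]$ nearest to $y/\sqrt{\eta L}$. Then
$$\log\frac{M_S(E)}{\pi_S(E)}\le Cq\eta L+\frac{y^2}q\lesssim\sqrt{\eta L}\,y+\eta L+\eta y^2.$$

For the other direction we use Lemma 4. Doubling $k$ multiplies $\eta$ by at most $4$, and relative entropy is at most $R_2$. So (3), with $q=2$ and $2k$ samples, bounds the relative entropy in Lemma 4 by $C\eta L$. By Lemma 2(d), its fourth moment term is also at most $C\eta L$. Therefore
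$$\log\frac{M_S(E)}{\pi_S(E)}\ge-C\big(\sqrt{\eta L}\,y+\eta L\big).$$
The logarithm equals $y^2-h(M_S(E))^2$, so (2) finishes the proof. $\square$

The next lemma describes the effect of conditioning. It matters that the bound on the squared length contains $d+L$ and not $dL$.

**Lemma 2.** *Let $x=\theta-m_S$, and let $\mathbb E_S$ denote expectation given $\theta\in S$. Then:*

*(a) $|m_S-m_\Theta|^2\le2\sigma^2L$.*

*(b) For all $\lambda$ and $r\ge1$, $\ \log\mathbb E_Se^{\langle\lambda,x\rangle}\le\min\{2L/r+r\sigma^2|\lambda|^2,\ 41L\sigma^2|\lambda|^2\}$.*

*(c) For $0\le\gamma\le1/(8\sigma^2)$, $\ \log\mathbb E_Se^{\gamma|x|^2}\le16\gamma\sigma^2(d+L)$.*

*(d) $\sum_i\mathbb E_Sx_i^4\lesssim L(\sigma^2+\sigma^4d)$.*

*Proof.* Put $X=\theta-m_\Theta$ and $v=\mathbb E_SX$, so that $x=X-v$. For $F\ge0$ we have $\mathbb E_SF\le e^L\mathbb EF$. By Jensen's inequality, for $r\ge1$,
$$\langle\lambda,v\rangle\le\log\mathbb E_Se^{\langle\lambda,X\rangle}\le\frac1r\log\mathbb E_Se^{r\langle\lambda,X\rangle}\le\frac Lr+\frac{r\sigma^2|\lambda|^2}2.\tag{4}$$
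Taking $r=1$ and $\lambda=v/\sigma^2$ gives (a). Applying (4) to $\lambda$ and to $-\lambda$ gives the first bound in (b).

With $r=L$, that bound is $2+L\sigma^2|\lambda|^2$. This implies the second bound when $L\sigma^2|\lambda|^2\ge1$. Otherwise write $\lambda=t\lambda_0$, where $0\le t\le1$ and $L\sigma^2|\lambda_0|^2=1$. Given $S$, the variable $W=\langle\lambda_0,x\rangle$ has mean zero, and $\mathbb E_Se^{|W|}\le2e^3\le41$. Since $e^{tW}\le1+tW+t^2e^{|W|}$, we get $\log\mathbb E_Se^{tW}\le41t^2$. This proves (b).

For a standard Gaussian vector $g$ independent of $X$,
$$\mathbb Ee^{|X|^2/(4\sigma^2)}=\mathbb Ee^{\langle g,X\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{|g|^2/4}=2^{d/2}.\tag{5}$$
By (a), $|x|^2\le2|X|^2+4\sigma^2L$. Hence $\log\mathbb E_Se^{|x|^2/(8\sigma^2)}\le2(d+L)$, and Jensen's inequality gives (c).

For (d), we use $|X_i|\le1$ and split according to whether $X_i^2\le8\sigma^2L$. This gives
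$$X_i^4\le\min\{1,8\sigma^2L\}X_i^2+e^{-L}X_i^4e^{X_i^2/(8\sigma^2)}.$$
By (5), $\mathbb E_S|X|^2\le4\sigma^2(d+L)$. By (5) in one dimension, $\mathbb E[X_i^4e^{X_i^2/(8\sigma^2)}]\lesssim\sigma^4$. Summing over $i$,
$$\sum_i\mathbb E_SX_i^4\le32\sigma^4dL+4\sigma^2L+C\sigma^4d.$$
Finally, $\mathbb E_Sx_i^4\le16\,\mathbb E_SX_i^4$. $\square$

In Lemmas 3 and 4, $\theta$ is any random element of $\Theta$, $m\in\Theta$ is fixed, and $x=\theta-m$. We write $M^{(k)}$ and $\pi^{(k)}$ for the laws of $B_k(\theta)$ and $B_k(m)$, and set $Z=dM^{(k)}/d\pi^{(k)}$.

**Lemma 3.** *Suppose that $\log\mathbb Ee^{\langle\lambda,x\rangle}\le b_0+w|\lambda|^2$ for all $\lambda$, and that $\log\mathbb Ee^{\gamma|x|^2}\le\gamma T$ for $0\le\gamma\le2c^{-6}k$. Then for every positive integer $q$ with $18c^{-4}qkw\le1$,*
$$\log\mathbb E_{\pi^{(k)}}Z^q\le qb_0/2+9c^{-10}q^2k^2wT.$$

*Proof.* For one bit $y$ in coordinate $i$, the likelihood ratio of $\theta_i$ to $m_i$ is $1+x_i\chi_i(y)$, where
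$$\chi_i(y)=\frac{y-m_i}{m_i(1-m_i)}.$$
We have $|\chi_i|\le1/c$ and $1+x_i\chi_i\ge c$. Let $x^1,\dots,x^q$ be independent copies of $x$, and put
$$N_{j,i}=\mathbb E_{y\sim\mathrm{Bern}(m_i)}\prod_{l\le j}\big(1+x_i^l\chi_i(y)\big).$$
Then $\mathbb E_{\pi^{(k)}}Z^q=\mathbb E\prod_iN_{q,i}^k$.

Reweight $\mathrm{Bern}(m_i)$ by the product in $N_{j,i}$ and normalize. Let $t_{j,i}$ and $V_{j,i}$ be the mean and variance of $\chi_i$ under this law. Then $t_{0,i}=0$, $V_{j,i}\le c^{-2}$, and direct calculation gives
$$N_{j,i}=N_{j-1,i}(1+x_i^jt_{j-1,i}),\qquad t_{j,i}=t_{j-1,i}+\frac{x_i^jV_{j-1,i}}{1+x_i^jt_{j-1,i}}.$$
The denominator is at least $c$. Squaring the second identity and using $u/(1+u)\le u$ for $u>-1$, we get
$$t_{j,i}^2\le t_{j-1,i}^2+2V_{j-1,i}\,t_{j-1,i}\,x_i^j+c^{-6}(x_i^j)^2.\tag{6}$$

Let $t_j=(t_{j,i})_{i\le d}$, $\gamma_*=18c^{-4}wk^2$ and $\gamma_j=(q-j)\gamma_*$. By assumption, $\gamma_j\le k$. Define
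$$F_j=\exp\Big(k\sum_{l\le j}\langle x^l,t_{l-1}\rangle+\gamma_j|t_j|^2\Big).$$
Then $F_0=1$, and $\mathbb E_{\pi^{(k)}}Z^q\le\mathbb EF_q$ because $1+u\le e^u$. By (6),
$$F_j\le F_{j-1}\exp\big(\langle\lambda,x^j\rangle+c^{-6}\gamma_j|x^j|^2-\gamma_*|t_{j-1}|^2\big),$$
where $\lambda_i=(k+2\gamma_jV_{j-1,i})t_{j-1,i}$. The vector $\lambda$ depends only on earlier copies. It satisfies $|\lambda|\le3c^{-2}k|t_{j-1}|$, so $2w|\lambda|^2\le\gamma_*|t_{j-1}|^2$. Cauchy–Schwarz and the two hypotheses now give
$$\mathbb E[F_j\mid x^1,\dots,x^{j-1}]\le F_{j-1}\exp(b_0/2+c^{-6}\gamma_jT).$$
Iterating and using $\sum_{j=1}^q\gamma_j\le q^2\gamma_*/2$ proves the lemma. $\square$

**Lemma 4.** *Let $\Delta=\mathrm{KL}(M^{(2k)}\|\pi^{(2k)})+k\sum_i\mathbb Ex_i^4$. For every nonempty $E$,*
$$\log\frac{M^{(k)}(E)}{\pi^{(k)}(E)}\ge-C\Big(\sqrt\Delta\,h\big(\pi^{(k)}(E)\big)+\Delta\Big).$$

*Proof.* Write $M=M^{(k)}$, $\pi=\pi^{(k)}$ and $Y=B_k(\theta)$. Index the $kd$ bits by $j$, and let $i(j)$ be the coordinate of bit $j$. Put
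$$\ell_i=\log\frac{\theta_i}{1-\theta_i}-\log\frac{m_i}{1-m_i},\qquad g_j(y)=\mathbb E[\ell_{i(j)}\mid Y=y].$$
By Bayes' rule and Jensen's inequality, for any two outputs $y,y'$,
$$\log\frac{Z(y')}{Z(y)}=\log\mathbb E\Big[e^{\sum_j(y_j'-y_j)\ell_{i(j)}}\,\Big|\,Y=y\Big]\ge\sum_j(y_j'-y_j)g_j(y).\tag{7}$$

We first bound $g$. Expand $\mathrm{KL}(M^{(2k)}\|\pi^{(2k)})$ bit by bit with the chain rule, treating $Y$ as the first $k$ samples. By Pinsker's inequality, each later bit in coordinate $i$ contributes at least
$$2\,\mathbb E\big(\mathbb E[x_i\mid\text{earlier bits}]\big)^2\ge2\,\mathbb E\big(\mathbb E[x_i\mid Y]\big)^2.$$
Hence $k\,\mathbb E|\mathbb E[x\mid Y]|^2\le\Delta$. Taylor's theorem gives $|\ell_i-x_i/(m_i(1-m_i))|\lesssim x_i^2$. Therefore
$$\mathbb E|g(Y)|^2\lesssim k\,\mathbb E|\mathbb E[x\mid Y]|^2+k\sum_i\mathbb Ex_i^4\lesssim\Delta.\tag{8}$$

Next we couple a copy of $Y\sim M$ with $Y'\sim\nu=\pi(\cdot\mid E)$. Take independent uniform variables $U_j$ on $[0,1]$. Set $Y_j=\mathbf 1[U_j\le p_j]$ and $Y_j'=\mathbf 1[U_j\le p_j']$, where $p_j$ and $p_j'$ are the conditional probabilities of a one under $M$ and $\nu$, given $Y_{<j}$ and $Y'_{<j}$ respectively.

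Since $M$ is a mixture over $\Theta$, we have $p_j\in[c,1-c]$. Given the whole vector $Y$, the variables $U_j$ are therefore independent and uniform on intervals of length at least $c$. Both $p_j$ and $p_j'$ are determined by $U_{<j}$, so
$$\Pr[Y_j\ne Y_j'\mid Y,U_{<j}]\le|p_j-p_j'|/c.\tag{9}$$
The chain rule and Pinsker's inequality also give
$$\sum_j\mathbb E(p_j-m_{i(j)})^2\le\mathrm{KL}(M\|\pi)\le\Delta,\qquad\sum_j\mathbb E(p_j'-m_{i(j)})^2\le\mathrm{KL}(\nu\|\pi)\le h(\pi(E))^2.$$
Now take expectations in (7), and apply (9), Cauchy–Schwarz and (8). We obtain
$$\mathbb E\log Z(Y')\ge\mathbb E\log Z(Y)-C\sqrt\Delta\,\big(\sqrt\Delta+h(\pi(E))\big).$$
Here $\mathbb E\log Z(Y)=\mathrm{KL}(M\|\pi)\ge0$. By Jensen's inequality, the left side is at most $\log\mathbb EZ(Y')=\log(M(E)/\pi(E))$. $\square$

**Lemma 5.** *Let $(\theta,Y)$ be any pair of random variables. Suppose that, whenever $a=\Pr[\theta\in S]$ and $b=\Pr[Y\in E]$ are positive,*
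$$\left|\log\frac{\Pr[\theta\in S,\,Y\in E]}{ab}\right|\le\gamma h(a)h(b)+\gamma^2\big(h(a)^2+h(b)^2\big).$$
*Then $(\theta,Y)$ is $\min\{1,C\gamma\}$-dominated, for an absolute constant $C$.*

*Proof.* It suffices to prove $\rho$-domination for $\rho=C_1\gamma\le1/2$, where $C_1$ is a large absolute constant. The lemma then holds with $C=2C_1$.

Fix $S,E$ with $0<a,b<1$, since the other cases are trivial. Put $u=z(a)$ and $v=z(b)$. The desired inequality is unchanged when both sets are complemented. Both it and the hypothesis are symmetric in the two variables. We may therefore assume that $u\le0$ and $|v|\le|u|$. Then $h(b)$ and $h(1-b)$ are at most $h(a)$.

Let $b'=\Pr[Y\in E\mid\theta\in S]$. The hypothesis and (2) give $|h(b')-h(b)|\le3\gamma h(a)$. Applied to the complement of $E$, they give the same bound for $|h(1-b')-h(1-b)|$. By (1), for an absolute constant $C_2$,
$$z(b')\le v+C_2\gamma(1+|u|).\tag{10}$$

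Suppose first that $|u|\ge1$. Since $\rho\le1/2$, we have $(1-\rho^2)^{-1/2}\le1+\rho^2$. So for every $t\le u$,
$$z\big(\Pr[G'\le v\mid G=t]\big)=\frac{v-\rho t}{\sqrt{1-\rho^2}}\ge v-\rho^2|v|+\rho|u|\ge v+\frac{\rho|u|}2.$$
If $C_1\ge4C_2$, then (10) gives $\Gamma_\rho(a,b)\ge ab'$.

Now suppose that $|u|<1$. Then (10) gives $ab'-ab\le2C_2\gamma$. For correlations in $[0,1/2]$, the Gaussian density at $(u,v)$ is at least $e^{-2}/(2\pi)$. Plackett's identity gives $\Gamma_\rho(a,b)-ab\ge\rho e^{-2}/(2\pi)$. Again $\Gamma_\rho(a,b)\ge ab'$ when $C_1$ is large. $\square$

### C.2 The Lower Bounds

*Proof (of Theorem 3).* Call two distributions $\nu_0,\nu_1$ on $\Theta$ *admissible* if all their mixtures are $\sigma$-sub-Gaussian. We will find an admissible pair with
$$\mathrm{TV}(\nu_0K,\nu_1K)\gtrsim\min\{1,\sqrt\eta\}.\tag{11}$$

To see that this suffices, let $A$ apply randomized response to one bit of the dataset, answering truthfully with probability $1/2+\sqrt\xi/4$. It then draws $\theta$ from $\nu_0$ or $\nu_1$ according to the answer. This algorithm is in $\mathcal A_\sigma$. It is $\sqrt{2\xi}$-DP, and hence $\xi$-zCDP, because $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP (Bun and Steinke, 2016). On neighbors that differ in the chosen bit, the releases are at total variation distance $(\sqrt\xi/2)\,\mathrm{TV}(\nu_0K,\nu_1K)$. The Rényi bound then follows from $R_\alpha\ge\mathrm{KL}\ge2\,\mathrm{TV}^2$.

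Put $\tau=\min\{32/\sqrt k,\ 1/2-c\}$. By assumption, we are in one of two cases:

- **Case 1:** $\tau=32/\sqrt k$.
- **Case 2:** $\tau=1/2-c$, and $K$ is unbiased.

*Step 1: shifting the mean.* Average the squared error over the vertices of $\prod_i\{1/2-\tau,1/2+\tau\}$ and over the coordinates. This yields two vertices that differ only in some coordinate $i$, and on which $\mathbb E(Y_i-\theta_i)^2$ averages at most $1/k$. Let $K_0,K_1$ be their output laws.

In Case 1, thresholding $Y_i$ at $1/2$ errs with average probability at most $1/(k\tau^2)$. So $\mathrm{TV}(K_0,K_1)\ge1/2$. In Case 2, Cauchy–Schwarz gives
$$2\tau=\Big|\int(y_i-\tfrac12)\,d(K_1-K_0)\Big|\le\sqrt{2\,\mathrm{TV}(K_0,K_1)}\,\sqrt{2+2\tau^2}.$$
In both cases $\mathrm{TV}(K_0,K_1)\gtrsim1$.

Divide the edge between the two vertices into $\lceil\tau/\sigma\rceil$ equal pieces. The endpoints of some piece have output laws at distance $\gtrsim\min\{1,\sqrt s\}$. They are at most $2\sigma$ apart, so their point masses are admissible by Hoeffding's lemma. To prove (11), it remains to find an admissible pair at distance $\gtrsim\min\{1,s\sqrt d\}$.

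*Step 2: a family of inputs indexed by angles.* We use a block size $J$ and a truncation level $H$. In Case 1, set $J=1$ and $H=\tau$. In Case 2, choose constants $J$ and $H$, depending only on $c$, with $3/H+\sqrt{2/J}\le\tau/32$. If $d<J$, then Step 1 already suffices. Otherwise form $n=\lfloor d/J\rfloor\ge d/(2J)$ blocks of $J$ coordinates, and fix the remaining coordinates at $1/2$.

Let $N$ be the smallest perfect square that is at least $\max\{\tau^2J/\sigma^2,\ 2\sqrt n\}$. Put $\phi=\pi/(2N)$. Since $N$ is at most four times this maximum and $\tau^2/\sigma^2\le1024/s$,
$$\min\{1,s\sqrt d\}\lesssim\phi\sqrt n\le1.\tag{12}$$

Consider the walk $W_t$ that starts at $0$ and, from position $w$, moves by $\pm\tau/\sqrt N$ with probability $(1-w^2/\tau^2)/2$ each. Otherwise it stays in place. It is a martingale in $[-\tau,\tau]$, and induction gives
$$\mathbb EW_t^2=\tau^2\big(1-(1-1/N)^t\big).$$

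Independently for each block $i$, make three choices. Draw $\omega_i$ uniformly from the $4N$ multiples of $\phi$ in $(-\pi,\pi]$. Let $w_i$ be the position of the walk at time $t(\omega_i)=(N-|\omega_i|/\phi)_+$. Draw $v_i$ uniformly from $\{\pm1\}^J$. Block $i$ of the input is
$$\theta^{(i)}=\tfrac12\mathbf 1+w_iv_i.$$
If $\cos\omega_i\le0$, then $w_i=0$. With probability at least $1/4$ we have $|\omega_i|\le\pi/4$, and then $t(\omega_i)\ge N/2$. Since $|w_i|\ge w_i^2/\tau$,
$$\mathbb E[\,|w_i|\cos\omega_i]\ge\frac{\tau(1-e^{-1/2})}{4\sqrt2}\ge\frac\tau{16}.\tag{13}$$

*Step 3: an accurate sampler is correlated with the angles.* Let $Y$ be the output of $K$ on this input, and define
$$\hat w_i=\frac{\langle v_i,Y^{(i)}-\frac12\mathbf 1\rangle}J,\qquad\psi_i=\min\Big\{\frac{|\hat w_i|}H,1\Big\},\qquad\Psi=\frac1n\sum_i\psi_i\cos\omega_i.$$
We claim that $\mathbb E\Psi\ge c_0$, where $c_0=\tau/(32H)\gtrsim1$.

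In Case 1, $|H\psi_i-|w_i||\le|\hat w_i-w_i|$. The expectation of the right side, averaged over $i$, is at most $1/\sqrt k=\tau/32$. The claim follows from (13).

In Case 2, $\hat w_i$ is conditionally unbiased for $w_i$, so
$$\frac1n\sum_i\mathbb E\hat w_i^2\le\tau^2+\frac d{nJ}\le3.$$
Also $|H\psi_i-|\hat w_i||\le\hat w_i^2/H$. Replacing $H\psi_i$ by $|\hat w_i|$ therefore changes $H\,\mathbb E\Psi$ by at most $3/H$. When $\cos\omega_i>0$, we use $\mathbb E[\,|\hat w_i|\mid\omega,w,v]\ge|w_i|$. When $\cos\omega_i\le0$, the input does not depend on $v_i$, so $v_i$ is independent of $Y$ given $\omega$. In that case
$$\mathbb E[\hat w_i^2\mid\omega]=J^{-2}\,\mathbb E[\,|Y^{(i)}-\theta^{(i)}|^2\mid\omega].$$
It follows that $\frac1n\sum_i\mathbb E[\hat w_i^2;\,\cos\omega_i\le0]\le2/J$. Combining these bounds with (13) and Cauchy–Schwarz gives
$$H\,\mathbb E\Psi\ge\tau/16-3/H-\sqrt{2/J}\ge\tau/32,$$
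as claimed.

*Step 4: one step in every angle is detectable.* Let $\zeta$ be an independent uniform element of $\{\pm1\}^n$, and put $\omega'=\omega+\phi\zeta$ modulo $2\pi$. Let $M_{\omega,v}$ be the law of $Y$ given $\omega$ and $v$. With $\gamma=\sqrt{c_0/2}$, consider the test function
$$F=\sin\Big(\frac{\gamma}{\sqrt n\sin\phi}\sum_i\psi_i(\cos\omega_i-\cos\omega_i')\Big).$$
The pair $(\omega,\omega')$ is exchangeable and independent of $v$. Swapping its members changes the sign of $F$. Since $|F|\le1$,
$$\mathbb E\,\mathrm{TV}(M_{\omega,v},M_{\omega',v})\ge\frac12\,\mathbb E\int F\,d(M_{\omega,v}-M_{\omega',v})=\mathbb EF,$$
where $Y\sim M_{\omega,v}$ in the last expectation. There $\zeta$ is independent of $(\omega,v,Y)$. We have
$$\cos\omega_i-\cos\omega_i'=(1-\cos\phi)\cos\omega_i+\zeta_i\sin\phi\sin\omega_i.$$
Averaging over $\zeta$ therefore gives
$$\mathbb E_\zeta F=\sin(u\Psi)\prod_i\cos\Big(\frac{\gamma\psi_i\sin\omega_i}{\sqrt n}\Big),\qquad u=\gamma\sqrt n\tan(\phi/2).$$
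The product lies in $[1-\gamma^2/2,1]$. Also $|\Psi|\le1$, and $u\le\gamma$ by (12). Hence $|\mathbb E_\zeta F-u\Psi|\le u^3/6+u\gamma^2/2\le u\gamma^2$, and
$$\mathbb EF\ge uc_0/2\gtrsim\min\{1,s\sqrt d\}.$$

Fix $\omega,\omega',v$ for which the total variation distance is at least this large. The times $t(\omega_i)$ and $t(\omega_i')$ differ by at most one. Couple the two inputs by using the same walk in each block up to the earlier time. By convexity of total variation, we can fix the positions $w_i^0$ at these earlier times without decreasing the distance.

Let $\nu_0,\nu_1$ be the resulting laws of $\theta$. Under each, the $w_i$ are independent, have means $w_i^0$, and lie within $\tau/\sqrt N$ of those means. By Hoeffding's lemma, their centered log moment generating functions are at most
$$\frac{\tau^2}{2N}\sum_i\langle\lambda^{(i)},v_i\rangle^2\le\frac{\tau^2J}{2N}|\lambda|^2\le\frac{\sigma^2|\lambda|^2}2.$$
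The two laws have the same mean, so they are admissible. This proves (11). $\square$

*Proof (of Theorem 4).* Let $n=\lfloor d/2\rfloor$ and $t=\sigma/\sqrt2$. Let $\nu_0$ be the point mass at $\frac12\mathbf 1$. Under $\nu_1$, set $\theta_{2i-1}=\theta_{2i}=1/2+t\zeta_i$ for independent uniform signs $\zeta_i$, and set any remaining coordinate to $1/2$. Both laws are $\sigma$-sub-Gaussian with the same mean, so their mixtures are too.

Let $X_i$ be the sample mean of coordinate $i$ minus $1/2$, and let $T=\sum_{i\le n}X_{2i-1}X_{2i}$. Its mean is $0$ under $\nu_0$ and $nt^2$ under $\nu_1$. In both cases its variance is at most $n\big((t^2+\frac1{4k})^2-t^4\big)$. By Chebyshev's inequality, the test $T>nt^2/2$ has both error probabilities at most
$$\frac4{ns}+\frac1{ns^2}\le\kappa.$$

Let $A$ output $p\nu_0+(1-p)\nu_1$ or $(1-p)\nu_0+p\nu_1$, according to one bit of the dataset. Then $\varepsilon_A(\alpha)\le r_\alpha(p)$. The test accepts with probability at least $1-p-\kappa$ in the first case and at most $p+\kappa$ in the second. The divergence between two coins increases as their biases move apart. So data processing gives $\varepsilon_{B_k(A)}(\alpha)\ge r_\alpha(p+\kappa)$. The limit follows from continuity of $r_\alpha$, since $sd\ge s\sqrt d$. $\square$

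### C.3 Other Distribution Families

*Proof (of Theorem 5).* All constants in this proof are absolute. By post-processing, we may assume $\bar\eta\le1/64$. Let $P,Q$ be the output laws on neighboring datasets. They are mutually absolutely continuous. Expectations below are under $Q$, and $m,u,\Sigma$ are defined from $Q$.

Let $\pi$ be the law of $k$ samples from the model $m$. Let $Z_\theta$ be the density, with respect to $\pi$, of $k$ samples from $\theta$. Define $Tg=\mathbb E[g(\theta)(Z_\theta-1)]$. We first show that
$$\|Tg\|_{L^2(\pi)}^2\lesssim\bar\eta\,\|g\|_{L^2(Q)}^2.\tag{14}$$

Take an independent copy $\theta'$. Put $a_i=\langle u_i,u_i'\rangle_{L^2(m_i)}$ and $W=k\sum_ia_i$. Then $\mathbb E_\pi Z_\theta Z_{\theta'}=\prod_i(1+a_i)^k$. The difference $e^W-\prod_i(1+a_i)^k$ is a power series with nonnegative coefficients in the bounded positive semidefinite kernels $a_i$. By the Schur product theorem, it is positive semidefinite. Hence
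$$\|Tg\|_2^2\le\mathbb E[g(\theta)g(\theta')(e^W-1)]\le k\,\|\mathbb E[gu]\|_{\mathcal H}^2+\|g\|_2^2\,\|e^W-1-W\|_2.$$
The covariance of $u$ is at most $\Sigma$, so the first term is at most $\bar\eta\|g\|_2^2$.

For the second term, apply the variance proxy to $u'$, linearize the square with a Gaussian vector as in (5), and apply the proxy to $u$. For $\lambda=\pm k/(2\sqrt{\bar\eta})$, this gives
$$\mathbb Ee^{\lambda\langle u,u'\rangle}\le\mathbb Ee^{\lambda^2\langle u,\Sigma u\rangle/2}\le\det(I-\lambda^2\Sigma^2)^{-1/2}\le2,$$
since $\lambda^2\|\Sigma\|_F^2\le1/4$. Thus $V=|W|/(2\sqrt{\bar\eta})$ satisfies $\mathbb Ee^V\le4$. We have $|e^W-1-W|\le W^2e^{|W|}\le4\bar\eta V^2e^{V/4}$, which has $L^2$ norm $O(\bar\eta)$. This proves (14).

Now let $f=dP/dQ$ and $\psi(t)=t^\alpha-1-\alpha(t-1)$. The function $\psi$ is convex and nonnegative. We claim that
$$\|f-1\|_2^2\lesssim\xi,\qquad\|\psi(f)\|_2\lesssim\alpha^2\xi.\tag{15}$$
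The first bound follows from $\|f-1\|_2^2\le e^{2\xi}-1$ and $\xi\le1/4$. For the second, zCDP in both directions gives $\mathbb Ef^{\pm t}\le e^{t(t+1)\xi}$ for $t\ge1$. Taking $t=3/\sqrt\xi$ shows that $U=|\log f|/\sqrt\xi$ satisfies $\mathbb Ee^{3U}\le2e^{11}$. Since $f-1\ge\log f$ and $\alpha\sqrt\xi\le1$,
$$\psi(f)\le f^\alpha-1-\alpha\log f\le\alpha^2\xi\,U^2e^U.$$
This proves (15).

Under $Q$, the samples have density $Z=1+T1$. Let $r$ be the likelihood ratio of the samples under $P$ and $Q$. Then $(r-1)Z=T(f-1)$. Define
$$E=\{Z<1/2\}\cup\{|T(f-1)|>1/(2\alpha)\}.$$
By Chebyshev's inequality, (14) and (15), we have $\pi(E)\lesssim\bar\eta(1+\alpha^2\xi)\lesssim\bar\eta$.

Outside $E$ we have $|r-1|\le1/\alpha$, so $\psi(r)\lesssim\alpha^2(r-1)^2$. Therefore
$$\int_{E^c}\psi(r)Z\,d\pi\lesssim\alpha^2\|T(f-1)\|_2^2\lesssim\bar\eta\alpha^2\xi.$$
On $E$, we use that $r$ is the posterior mean of $f$. Jensen's inequality gives $\psi(r)Z\le\mathbb E\psi(f)+T\psi(f)$. By Cauchy–Schwarz, (14) and (15),
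$$\int_E\psi(r)Z\,d\pi\lesssim\Big(\pi(E)+\sqrt{\bar\eta\,\pi(E)}\Big)\|\psi(f)\|_2\lesssim\bar\eta\alpha^2\xi.$$
The Rényi divergence between the two releases is
$$\frac1{\alpha-1}\log\Big(1+\int\psi(r)Z\,d\pi\Big).$$
Since $\alpha\ge2$, this is at most $C\bar\eta\,\alpha\xi$. $\square$
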